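\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[shortlabels]{enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\gP}{\mathcal P}
\newcommand{\gW}{\mathcal W}
\newcommand{\gN}{\mathcal N}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\wprox}{WProx}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Divergence of ARWP on Gaussian targets]{Divergence and non-acceleration of regularized Wasserstein proximal sampling with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The accelerated regularized Wasserstein proximal method (ARWP) of Tan, Osher and Li is a noise-free sampler with momentum. Its analysis assumes that both the target and the initial distribution are Gaussian. We keep the Gaussian target and ask what happens from other initial distributions. We show that the ARWP force acts as a gradient with relative error $1/2$, and that distributions on logarithmic spirals realize the worst such errors. When the smallest eigenvalue $\lmin$ of the target covariance is multiple, this gives the exact damping threshold for stability, which tends to $(2-\sqrt3)^{1/2}\lmin^{-1/2}$ for small step-sizes. It also gives the exact worst-case Wasserstein rate for condition numbers $\kappa\ge4$. Below the threshold, and for the Nesterov schedule at every step-size, the error from a generic initial distribution grows exponentially along a subsequence. The best constant damping gains a factor $3/2$ over the method without momentum, in place of a factor of order $\sqrt\kappa$. We also construct diverging orbits with finitely many particles, including an open set of four-particle initializations for the standard normal distribution on the line.
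\end{abstract}
\maketitle

\section{Introduction}
Let $V:\R^d\to\R$ be a potential, and consider the task of approximating the Gibbs distribution $\rho^*\propto\exp(-V)$. Score-based particle methods replace the Brownian motion of Langevin dynamics by the score $\nabla\log\rho$ of the current distribution. With a momentum variable, this leads to accelerated information gradient flows \cite{TM,WL}. An implementation needs an estimator of the score. The backward regularized Wasserstein proximal method (BRWP) \cite{BRWP} uses the score of the regularized Wasserstein proximal $\wprox_{T,V}\rho$ of \cite{LLO}. A convergence analysis of BRWP, conditional on regularity of the iterates, is given in \cite{HOL}.

Tan, Osher and Li \cite{ARWP} combine this estimator with momentum. With step-size $\eta>0$ and damping parameters $a_k$, their ARWP method is
\begin{equation}\label{eq:arwp}
P_{k+1}=b_kP_k-\eta F_{\rho_k}(X_k),\qquad X_{k+1}=X_k+\eta P_{k+1},\qquad P_0=0,
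\end{equation}
where $b_k=1-a_k\eta$, $\rho_k$ is the law of $X_k$, and
\[
F_\rho=\nabla V+\nabla\log\wprox_{T,V}\rho .
\]
The heavy-ball variant has constant damping $a$, and the Nesterov variant has $b_k=k/(k+3)$ for $k\ge0$. For a Gaussian target and a Gaussian $\rho_0$, every $\rho_k$ is Gaussian. The convergence results of \cite{ARWP}, and its favorable comparison with kinetic Langevin dynamics, concern the resulting covariance equations.

The particle algorithm, however, is \eqref{eq:arwp} started from an empirical measure. For kinetic Langevin dynamics the shape of $\rho_0$ would not affect the rate, since the dynamics are linear when the target is Gaussian. ARWP is nonlinear even then. This raises a question: \emph{for a Gaussian target, is ARWP stable and accelerated from every initial distribution?} We show that it is not, and we determine how much damping it needs.

Several failures of momentum are known. The heavy-ball method \cite{Polyak} can cycle on strongly convex functions \cite{LRP}, and it does not accelerate on that class \cite{GTD}. Bou-Rabee \cite{BR} and Sharma \cite{Sharma} carry this obstruction over to kinetic Langevin samplers. As in \cite{Sharma}, our lower bounds pass to large scales by dilation. These works need non-quadratic potentials. Here the potential is quadratic, and the obstruction comes from the interaction between particles.

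We also use standard tools for inexact gradients. Upper bounds under relative gradient errors follow from frequency-domain arguments of small-gain type \cite{LRP,Gannot}. The heavy-ball rate for a complex spectrum is described by ellipses \cite{NV,Azizian}. Lower bounds for relative-error oracles can be obtained from polynomials on complex domains \cite{VG}. In those settings an adversary may choose the error. In ARWP the error is produced by the particles, which must themselves obey \eqref{eq:arwp}. Our main step is to show that they can play the part of the adversary.

\subsection{Contributions}
The results are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:score} shows that, for quadratic $V$, the force $F_\rho$ equals $\nabla V$ up to a relative error $1/2$ and a lower-order term. The constant does not improve as $T\to0$.
\item Section~\ref{sec:spiral} constructs distributions on which $F_\rho$ acts as multiplication by a complex number.
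\item Section~\ref{sec:quad} derives the worst-case rate, the damping threshold, generic divergence below the threshold, and the failure of acceleration.
\item Section~\ref{sec:finite} gives diverging orbits with a fixed number of equally weighted particles.
\end{itemize}
The longer proofs are in the appendix.

\section{Regularized Wasserstein Proximal Score}\label{sec:score}
Throughout, $V(x)=x^\top\Lambda^{-1}x/2$ and $\rho^*=\gN(0,\Lambda)$. The extreme eigenvalues of $\Lambda$ are $\lmin$ and $\lmax$, and $\kappa=\lmax/\lmin$. As in \cite{ARWP}, the inverse temperature is $1$ and $0<T<\lmin$. We equip $\gP_2(\R^d)$ with the Wasserstein distance $\gW_2$ and write $M(\rho)=(\int|x|^2\,d\rho)^{1/2}$. Then $|\gW_2(\rho,\rho^*)-M(\rho)|\le M(\rho^*)$.

\begin{definition}[\cite{LLO}]
The regularized Wasserstein proximal of $\rho$ is the density
\[
\wprox_{T,V}\rho(x)=\int\frac{e^{-V(x)/2-|x-y|^2/(4T)}}{Z(y)}\,d\rho(y),\qquad
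Z(y)=\int e^{-V(x)/2-|x-y|^2/(4T)}\,dx .
\]
\end{definition}
We always use the exact normalizing constant $Z$. Define
\[
K_+=I+T\Lambda^{-1},\qquad |v|_*^2=v^\top K_+^{-1}v,\qquad \|Y\|=(\mathbb E|Y|_*^2)^{1/2}.
\]
Since $Z(y)\propto\exp(-y^\top(\Lambda+TI)^{-1}y/4)$, completing the square gives
\begin{equation}\label{eq:force}
F_\rho(x)=\Lambda^{-1}x+\frac{m_\rho(x)-K_+x}{2T},\qquad
m_\rho(x)=\frac{\int y\,e^{-|y-K_+x|_*^2/(4T)}\,d\rho(y)}{\int e^{-|y-K_+x|_*^2/(4T)}\,d\rho(y)} .
\end{equation}
This is the softmax formula of \cite{ARWP} for a quadratic potential. In a widely spread cloud, the softmax selects the particle nearest to the \emph{dilated} point $K_+x$. That particle need not be $x$, but it is at least as close as $x$ is. The next lemma extends this observation to all distributions.

\begin{lemma}\label{lem:rel}
For every $\alpha>1/2$ there is $B<\infty$ such that, for all $\rho\in\gP_2(\R^d)$ and $X\sim\rho$,
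\[
\|F_\rho(X)-\Lambda^{-1}X\|\le\alpha\|\Lambda^{-1}X\|+B .
\]
\end{lemma}
\begin{proof}
Let $w_x$ be the probability measure whose mean is $m_\rho(x)$ in \eqref{eq:force}. Jensen's inequality and $\mathrm{KL}(w_x\,|\,\rho)\ge0$ give
\[
|m_\rho(x)-K_+x|_*^2\le\int|y-K_+x|_*^2\,dw_x(y)\le-4T\log\int e^{-|y-K_+x|_*^2/(4T)}\,d\rho(y).
\]
Partition $\R^d$ into cubes $Q$ of side $\sqrt T$, and restrict the last integral to the cube $Q_x$ containing $x$. As $K_+x-x=T\Lambda^{-1}x$, we obtain
\[
|F_\rho(x)-\Lambda^{-1}x|_*\le\tfrac12|\Lambda^{-1}x|_*+\tfrac12\sqrt{d/T}+\sqrt{T^{-1}\log(1/\rho(Q_x))}.
\]
For every $\epsilon>0$, Gibbs' inequality gives
\[
\sum_Q\rho(Q)\log\frac1{\rho(Q)}\le\epsilon M(\rho)^2+\log\sum_Qe^{-\epsilon\operatorname{dist}(0,Q)^2}.
\]
Take $L^2(\rho)$ norms, use $M(\rho)\le\sqrt2\,\lmax\|\Lambda^{-1}X\|$, and choose $\epsilon$ small.
\end{proof}
In particular, \eqref{eq:arwp} preserves $\gP_2(\R^d)$.

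\begin{lemma}\label{lem:lsc}
For each $k$, the map $\rho_0\mapsto\gW_2(\rho_k,\rho^*)$ is lower semicontinuous on $\gP_2(\R^d)$.
\end{lemma}
\begin{proof}
Realize a convergent sequence of initial laws by almost surely convergent random variables. By \eqref{eq:force}, $F_\rho(x)$ is jointly continuous in $x$ and in $\rho$ for the weak topology. By induction, the iterates converge almost surely. Finally, $\gW_2(\cdot,\rho^*)$ is lower semicontinuous under weak convergence.
\end{proof}

\section{Spiral Distributions}\label{sec:spiral}
Let $\lambda$ be a multiple eigenvalue of $\Lambda$, let $\tau=T/\lambda$, and identify a plane in its eigenspace with $\CC$. Consider atoms at $c,cq,cq^2,\dots$ in this plane. If each atom selects the next one, then \eqref{eq:force} becomes $F_\rho(x)=zx$, where
\begin{equation}\label{eq:gain}
z=\frac1\lambda\Big(1+\frac\omega2\Big),\qquad q=1+\tau+\tau\omega .
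\end{equation}
All atoms then follow the same linear recursion. The ratio $q$ is therefore preserved, and so is the selection.

\begin{definition}
The number $z$ in \eqref{eq:gain} is a \emph{spiral gain} if $|q|>1$ and $|q-1-\tau|<|q^n-1-\tau|$ for all integers $n\ne1$.
\end{definition}
Spiral gains form an open set. The condition for $n=0$ places them in the disc
\[
D_\lambda=\{z:|z-1/\lambda|\le1/(2\lambda)\}.
\]
This disc is tangent to the rays $\arg z=\pm\pi/6$. The far arc between the points of tangency is
\[
\Gamma_\lambda=\{\lambda^{-1}(1+\omega/2):|\omega|=1,\ \re\omega\ge-1/2\}.
\]

\begin{lemma}\label{lem:arc}
Every point of $\Gamma_\lambda$ is a limit of spiral gains.
\end{lemma}
\begin{proof}
Let $U$ be the closed disc with center $1+\tau$ and radius $\tau<1$. Its points have modulus in $[1,1+2\tau]$ and argument in $(-\pi/6,\pi/6)$. A point $w\ne1$ lies in $U$ exactly when $\re\frac1{w-1}\ge\frac1{2\tau}$, with equality on $\partial U$.

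Let $q\in\partial U$ correspond to a point of $\Gamma_\lambda$. Then
\[
|q|^2=1+2\tau(1+\tau)(1+\re\omega)>1+\tau,
\]
so $q^n\notin U$ for $n<0$ and for $n\ge4$. For $n=2,3$, use the identity $\frac n{q^n-1}=\sum_{\zeta^n=1}\frac1{\zeta q-1}$. If $\zeta\ne1$, then $\re(\zeta q)<0$, and that term has negative real part. Thus $\re\frac1{q^n-1}<\frac1{2n\tau}$ and $q^n\notin U$. These exclusions persist when $q$ moves slightly into the interior of $U$. Since $q^0\in\partial U$, the result follows.
\end{proof}

Let $p_k(z)$ be the position after $k$ steps of \eqref{eq:arwp} when $X_0=1$ and the force is $x\mapsto zx$. It is a polynomial of degree at most $k$, with $p_k(0)=1$ and
\begin{equation}\label{eq:poly}
p_{k+1}=(1+b_k-\eta^2z)p_k-b_kp_{k-1},\qquad p_{-1}=p_0=1 .
\end{equation}

\begin{lemma}\label{lem:amp}
Let $\lambda$ be a multiple eigenvalue and $z\in\Gamma_\lambda$. For all $\nu\in\gP_2(\R^d)$, $\delta>0$ and $k\ge0$,
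\[
\sup\{M(\rho_k):\gW_2(\rho_0,\nu)<\delta\}\ge\delta\,|p_k(z)| .
\]
The same holds, with the corresponding $p_k$, for any prescribed sequence of step-sizes.
\end{lemma}
\begin{proof}[Sketch]
Move a mass of order $\delta^2/R^2$ from $\nu$ onto a spiral of scale $R$. As $R\to\infty$, the softmax selects the next atom up to an exponentially small error. The full proof is in Appendix~\ref{app:spiral}.
\end{proof}

\section{Stability for Quadratic Potentials}\label{sec:quad}
ARWP is biased, so a bound on its error must contain an additive term. We allow this term to be any constant, which makes the lower bounds stronger.

\begin{definition}
The \emph{worst-case rate} $r_*$ is the infimum of all $r>0$ for which there is $C<\infty$ with
\begin{equation}\label{eq:rate}
\gW_2(\rho_k,\rho^*)\le Cr^k\,\gW_2(\rho_0,\rho^*)+C\max(1,r^k)
\end{equation}
for all $\rho_0\in\gP_2(\R^d)$ and $k\ge0$.
\end{definition}
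By Lemma~\ref{lem:lsc}, $r_*$ does not change if $\rho_0$ is restricted to a dense class, such as smooth positive densities or empirical measures. It is therefore also the best rate for the particle algorithm with constants independent of the number of particles.

\subsection{Worst-Case Rate}
Let the damping be constant, with $b=1-a\eta\in[0,1)$. The case $b=0$ is BRWP with step-size $\eta^2$. Let $r(z)$ be the largest modulus of a root of
\begin{equation}\label{eq:char}
\zeta^2-(1+b-\eta^2z)\zeta+b=0 .
\end{equation}
For $r>\sqrt b$, the set $E_r=\{z:r(z)\le r\}$ is a filled ellipse with center $(1+b)/\eta^2$. Its real and imaginary semi-axes are $(r\pm b/r)/\eta^2$, and its interior is $\{z:r(z)<r\}$. Define
\[
\Omega=\bigcup_{\lambda\in\operatorname{Spec}\Lambda}D_\lambda,\qquad \Gamma=\Gamma_{\lmin},\qquad r_\Omega=\max_{z\in\Omega}r(z),\qquad r_\Gamma=\max_{z\in\Gamma}r(z).
\]

\begin{proposition}\label{prop:rate}
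For every $\Lambda$, we have $r_*\le r_\Omega$. If $\lmin$ is multiple, and either $\kappa\ge4$ or $r_\Omega\ge1$, then
\[
r_*=r_\Omega=\max\big\{r_\Gamma,\ r\big(1/(2\lmax)\big)\big\}.
\]
In particular, this rate does not depend on $T$.
\end{proposition}
\begin{proof}[Sketch]
The upper bound combines Lemma~\ref{lem:rel} with a small-gain argument. Spirals realize the gains on $\Gamma$, and a single atom realizes $1/(2\lmax)$. An ellipse containing these gains contains $\Omega$. The full proof is in Appendix~\ref{app:rate}.
\end{proof}

\subsection{Damping Threshold}
The condition $r_\Omega<1$ has a closed form. Let
\[
\Theta(b)=1+b-\sqrt{3b}.
\]

\begin{proposition}\label{prop:threshold}\leavevmode
\begin{enumerate}[(a)]
\item If $b\in[0,1)$ and $a^2\lmin>\Theta(b)$, then $r_*<1$.
\item Let $\lmin$ be multiple. Suppose either that $b\in[1/9,1)$ and $a^2\lmin<\Theta(b)$, or that the Nesterov schedule is used with any $\eta>0$. Then, for $\rho_0$ in a dense $G_\delta$ subset of $\gP_2(\R^d)$,
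\[
\limsup_{k\to\infty}\gW_2(\rho_k,\rho^*)^{1/k}>1 .
\]
For constant damping, this upper limit equals $r_*$.
\item Under the assumptions of (b), there are $c>0$, $r>1$ and $\rho_0$ with $\int e^{c|x|^2}d\rho_0<\infty$ such that $|X_k|\ge cr^k$ almost surely for all $k$.
\end{enumerate}
\end{proposition}
\begin{proof}[Sketch]
At the threshold, $D_{\lmin}$ is tangent to $\partial E_1$. Part (b) follows from Lemmas~\ref{lem:lsc} and~\ref{lem:amp} by Baire's theorem. For (c), a fixed point argument corrects the initial positions so that the spiral persists for all time. The full proof is in Appendix~\ref{app:threshold}.
\end{proof}
Part (c) shows that the instability is not limited to a small mass in the tails: the whole distribution can escape. As $\eta\to0$, the threshold becomes
\[
a=(2-\sqrt3)^{1/2}\,\lmin^{-1/2}\approx0.518\,\lmin^{-1/2}.
\]

\begin{remark}
The parameters in \cite[Prop.~2(a)]{ARWP} satisfy $a^2\lmin<8/\kappa$ and $a\eta\le2(1+\sqrt2)/\kappa$. Since $\Theta\ge1/4$, they fall under (b) when $\kappa\ge32$ and $\lmin$ is multiple. Every $\gW_2$-neighborhood of the stationary Gaussian then contains initial laws with unbounded error. This does not contradict \cite{ARWP}, whose statement concerns a linearized covariance recursion.
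\end{remark}

\subsection{Optimal Tuning}
A rate $1-c\kappa^{-1/2}$ requires damping of order $\lmax^{-1/2}$, while stability requires order $\lmin^{-1/2}$. Only a constant gain from momentum remains.

\begin{corollary}\label{cor:tuning}
Let $\lmin$ be multiple and $\kappa\ge8$. For all $T\in(0,\lmin)$, $\eta>0$ and $b\in[0,1)$,
\[
r_*\ge1-\frac1{\kappa-4}.
\]
As $\kappa\to\infty$, the infimum of $r_*$ over $\eta$ and $b$ is $1-(1+o(1))/\kappa$. For $b=0$, the infimum over $\eta$ is $1-2/(3\kappa+1)$.
\end{corollary}
\begin{proof}
Let $s=\eta^2/\lmin$ and suppose $r_*<1$. Since $3/(2\lmin)\in E_1$, we have $s\le4(1+b)/3$. If $b\ge1/9$, Proposition~\ref{prop:threshold} also gives $s\le(1-b)^2/\Theta(b)$. Now
\[
\Theta(b)-\tfrac14=(\sqrt b-\sqrt3/2)^2,\qquad 2\Theta(b)-(1-b)=(1-\sqrt{3b})^2 .
\]
Hence $s\le\min\{2(1-b),4(1-b)^2\}$. For $b<1/9$, the same bound follows from $s\le40/27$. Set
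\[
\epsilon=\frac s{2(\kappa-4)(1-b)}\le\frac{\min\{1,2(1-b)\}}{\kappa-4}.
\]
At $z=1/(2\lmax)$, the polynomial in \eqref{eq:char} is $(\zeta-1)(\zeta-b)+s\zeta/(2\kappa)$. It is positive at $\zeta=1$. At $\zeta=1-\epsilon$ it is at most $\frac s2\big(\frac1\kappa-\frac{\kappa-6}{(\kappa-4)^2}\big)\le0$. Thus $r_*\ge1-\epsilon$.

Conversely, fix $b=1/3$ and $s<4/3$. Then $a^2\lmin>\Theta(b)$, so $r_\Gamma<1$, and $r_\Gamma$ does not depend on $\kappa$. For large $\kappa$, Proposition~\ref{prop:rate} gives $r_*=1-3s/(4\kappa)+O(\kappa^{-2})$. Let $s\uparrow4/3$. For $b=0$, minimize $r_\Omega=\max\{1-s/(2\kappa),\,3s/2-1\}$ over $s$.
\end{proof}

Lemma~\ref{lem:amp} also transfers polynomial lower bounds to variable parameters, including scheduled restarts. The polynomial estimate below is a standard application of the maximum principle; compare \cite{Azizian,VG}. Only its applicability to ARWP is new.

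\begin{corollary}\label{cor:schedule}
Fix $T<\lmin$, $\kappa\ge4$, and any sequences of step-sizes and damping parameters. If \eqref{eq:rate} holds with the same $C$ and $r$ for all targets $\gN(0,\lambda I_2)$ with $\lambda\in[\lmin,\lmax]$, then $r\ge1-5\kappa^{-3/5}$.
\end{corollary}
\begin{proof}
Scale so that $\lmax=1$. Lemma~\ref{lem:amp} with $\nu=\rho^*$ and $\delta\to\infty$ gives $|p_k|\le Cr^k$ on each $\Gamma_\lambda$. These arcs cover
\[
S=\{z:|\arg z|\le\pi/6,\ 3/2\le|z|\le\sqrt3\kappa/2\}.
\]
Let $\Psi(u)=\frac32-\frac\kappa7u^{-1}(1-u)^{5/3}$. For $0\le t\le2\pi$,
\[
\Psi(e^{it})=\tfrac32+\tfrac\kappa7\,(2\sin\tfrac t2)^{5/3}e^{i(\pi-t)/6}\in S .
\]
The function $u^kp_k(\Psi(u))$ is holomorphic in the unit disc and continuous on its closure, so it is bounded by $Cr^k$. Moreover, $\Psi$ has a zero $u_0\in(0,1)$, and $(1-u_0)^{5/3}\le21/(2\kappa)$. Hence $u_0^k\le Cr^k$ for all $k$, and $r\ge u_0\ge1-5\kappa^{-3/5}$.
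\end{proof}

\subsection{Comparison with Kinetic Langevin and Kernel Density Scores}
Consider \eqref{eq:arwp} with $F_\rho$ replaced by $\nabla V$, and with noise $\gN(0,2a\eta I)$ added to the momentum. This is a discretization of kinetic Langevin dynamics. The noise is an error of bounded $L^2$ norm, so the conclusion of Lemma~\ref{lem:rel} holds with $\alpha=0$.

Next, replace $\wprox_{T,V}\rho$ by the plain kernel density estimate $\rho*\gN(0,2TI)$. This replaces $K_+$ by $I$ in \eqref{eq:force} and in $|\cdot|_*$. The proof of Lemma~\ref{lem:rel} then works for every $\alpha>0$.

In both cases, the upper bound in Appendix~\ref{app:rate} gives $r_*\le\max_{\lambda\in\operatorname{Spec}\Lambda}r(1/\lambda)$. With Polyak's parameters \cite{Polyak}, this is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The loss of acceleration is thus caused by the dependence of the proximal kernel on $V$. The comparison concerns the rate in \eqref{eq:rate} and says nothing about the biases of the three methods.

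\section{Finitely Many Particles}\label{sec:finite}
Under the assumptions of Proposition~\ref{prop:threshold}(b), Lemma~\ref{lem:lsc} gives empirical measures near $\rho^*$ whose error eventually exceeds any given bound. The number $N$ of particles may depend on the bound. We now give two examples of divergence with $N$ fixed and equal weights. The first starts from rest and is stable under perturbation of the initial positions.

\begin{proposition}\label{prop:four}
Let $\rho^*=\gN(0,1)$ on $\R$, and take $N=4$, $T=30/31$, $\eta^2=3$ and $b=0.815$. There are $\epsilon,R_0,c>0$ with the following property. If $R\ge R_0$ and the initial positions are within $\epsilon R$ of
\[
R\,(1,\,-1,\,1.91,\,-1.91),
\]
then, starting from zero momentum, every particle satisfies $|x_j(k)|\ge cR\,(1.45)^k$ for all $k$.
\end{proposition}
\begin{proof}[Sketch]
After nine steps, the two pairs of particles take turns pushing each other through the origin. An invariant cone keeps this pattern in place. The full proof is in Appendix~\ref{app:four}.
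\end{proof}
Independent initialization from any positive density therefore diverges with positive probability. The heavy-ball method with the exact gradient converges at these parameters, since $\eta^2<2(1+b)$. Still, the step-size is large. In the second example $\eta^2/\lambda$ is arbitrarily small, but the initial momenta are nonzero.

\begin{proposition}\label{prop:ring}
For all $\eta,T>0$ there is $\lambda_0$ with the following property. Suppose that $\Lambda$ has a multiple eigenvalue $\lambda\ge\lambda_0$, and that the constant damping satisfies
\[
0\le a\le\frac{\eta^2}{64T+12\eta^2}\cdot\frac\eta\lambda .
\]
Then, for some $N\le8\pi(2\lambda/\eta^2)^{3/2}$, there are initial positions and momenta from which all $N$ particles tend to infinity exponentially fast.
\end{proposition}
\begin{proof}[Sketch]
The particles form a rotating, slightly corrugated ring. At each step, every fourth particle is pushed forward by its neighbor and does not push back. The full proof is in Appendix~\ref{app:ring}.
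\end{proof}
For example, fix $\eta$, $T$, $\lmin$ and a double eigenvalue $\lambda\ge\lambda_0$, and let $\lmax\to\infty$. Any damping $a=O(\lmax^{-1/2})$ then admits a diverging orbit with $N$ bounded independently of $\kappa$.

\section{Discussion}
The Gaussian covariance equations do not determine the stability of ARWP, even when the target is Gaussian. For general distributions the force has a relative error $1/2$, and the particles can arrange this error so that it feeds their own momentum. When $\lmin$ is multiple, stability for all initial laws requires damping of order $\lmin^{-1/2}$. Constant momentum then improves the worst-case rate by an asymptotic factor of at most $3/2$.

The results have limits. The upper bound gives entry into a bounded neighborhood of the target, not convergence to an equilibrium. Genericity is meant in the sense of Baire. The diverging configurations use particles far out in the tails, so they are compatible with the good behavior in the experiments of \cite{ARWP}. We have not found the exact threshold when $\lmin$ is simple or when $N$ is fixed. Approximate normalizing constants and adaptive restarts are also not covered.

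\appendix
\section{Proofs for Spiral Distributions}\label{app:spiral}
Fix a spiral gain $z$ with ratio $q$. Let $Q=|q|$ and $w_j=\exp(-Q^{2j})$ for $j\ge0$.

\begin{lemma}\label{lem:select}
There are $R_0,\gamma>0$ with the following property. Let $c\in\CC$ with $|c|\ge R_0$, and let $x_j\in\R^d$ satisfy $|x_j-cq^j|\le1$. Let $\rho$ be proportional to $\nu+\sum_jw_j\delta_{x_j}$, where $\nu\ge0$ has mass at most $|c|^4$ and is supported in $\{|y|\le|c|/2\}$. Then
\[
|m_\rho(x_j)-x_{j+1}|\le\exp(-\gamma|c|^2Q^{2j})\qquad\text{for all }j\ge0 .
\]
\end{lemma}
\begin{proof}
The numbers $(|q^n-1-\tau|-|q-1-\tau|)/(1+Q^n)$, $n\ne1$, are positive and have positive limits as $n\to\pm\infty$. They are therefore bounded below by a positive constant.

Fix $j$ and let $\ell(y)=|y-K_+x_j|_*$. Put $L(y)=|c|(Q^i+Q^j)$ for $y=x_i$ with $i\ne j+1$, and $L(y)=|c|Q^j$ for $y\in\operatorname{supp}\nu$. For large $|c|$ there are constants $\gamma_1,C>0$, independent of $j$ and $c$, with
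\[
\ell(y)-\ell(x_{j+1})\ge\gamma_1L(y),\qquad |y-x_{j+1}|\le CL(y).
\]
For the atoms this follows from the first paragraph, since the perturbations change each distance by at most $3$. For $y\in\operatorname{supp}\nu$, project onto the plane and use $|q-1-\tau|<\tau$.

Thus $\ell(y)^2-\ell(x_{j+1})^2\ge\gamma_1^2L(y)^2$. Keeping only $x_{j+1}$ in the denominator of \eqref{eq:force}, and writing $f(L)=CLe^{-\gamma_1^2L^2/(4T)}$, we get
\[
|m_\rho(x_j)-x_{j+1}|\le e^{Q^{2j+2}}\Big(|c|^4f(|c|Q^j)+\sum_{i\ge0}f\big(|c|(Q^i+Q^j)\big)\Big).
\]
This gives the claim for any $\gamma<\gamma_1^2/(4T)$ and large $R_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
By Lemma~\ref{lem:arc}, openness and continuity, we may assume that $z$ is a spiral gain with $p_i(z)\ne0$ for $i\le k$. Fix $0<\delta'<\delta$ and a compactly supported $\nu'$ with $\gW_2(\nu,\nu')<\delta-\delta'$. Let $\sigma_R$ be the probability measure proportional to $\sum_jw_j\delta_{Rq^j}$, and set
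\[
\rho_0=(1-t)\nu'+t\sigma_R,\qquad t=\delta'^2/M(\sigma_R)^2 .
\]
Here $t$ is a constant multiple of $R^{-2}$. Moreover, $\gW_2(\rho_0,\nu')\le\sqrt t\,(M(\sigma_R)+M(\nu'))$, which tends to $\delta'$. Hence $\gW_2(\rho_0,\nu)<\delta$ for large $R$.

We claim that, for each $i\le k$, the part coming from $\nu'$ lies in a ball independent of $R$, and the atoms satisfy
\[
\sup_j|x_j(i)-Rq^jp_i(z)|\to0\qquad(R\to\infty).
\]
Suppose this holds up to step $i<k$. Write $m_{\rho_i}(x)-K_+x$ as a quotient using \eqref{eq:force}. The numerator is bounded, because $|v|e^{-|v|_*^2/(4T)}$ is bounded. For $x$ in the ball the denominator is bounded below, because the ball carries at least half of the mass. The force on the ball is therefore bounded independently of $R$. For the atoms, Lemma~\ref{lem:select} applies with $c=Rp_i(z)$. It gives $F_{\rho_i}(x_j(i))=zRq^jp_i(z)+o(1)$ uniformly in $j$. This proves the claim at step $i+1$.

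It follows that $\liminf_{R\to\infty}M(\rho_k)\ge\delta'|p_k(z)|$. Let $\delta'\uparrow\delta$. The argument does not use that the step-size is constant.
\end{proof}

\section{Proofs for the Rate and the Threshold}
\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
Let $\Delta_z(u)=(1-u)(1-bu)+\eta^2zu$. Its zeros are the reciprocals of the nonzero roots of \eqref{eq:char}.

\emph{Upper bound.} Fix $r>r_\Omega$ with $r\ne1$. For each eigenvalue $\lambda$ and $|u|\le1/r$, we have $\Delta_z(u)\ne0$ for all $z\in D_\lambda$. Equivalently, $|\Delta_{1/\lambda}(u)|>\eta^2|u|/(2\lambda)$. Hence
\[
G=\max_{\lambda\in\operatorname{Spec}\Lambda}\ \max_{|u|\le1/r}\frac{\eta^2|u|}{\lambda|\Delta_{1/\lambda}(u)|}<2 .
\]
Choose $\alpha>1/2$ with $\alpha G<1$, and take $B$ from Lemma~\ref{lem:rel}.

Put $Y_k=\Lambda^{-1}X_k$ and $e_k=F_{\rho_k}(X_k)-Y_k$, and regard \eqref{eq:arwp} as a linear recursion driven by $e_k$. Fix $n$ and set $e_k=0$ for $k>n$, which does not change $Y_0,\dots,Y_n$. In an eigendirection with eigenvalue $\lambda$, the generating functions satisfy
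\[
\Delta_{1/\lambda}(u)\sum_kY_ku^k=(1-bu)Y_0-\frac{\eta^2u}\lambda\sum_ke_ku^k .
\]
The norm $|\cdot|_*$ is diagonal in the eigenbasis. Parseval's identity on $|u|=1/r$ and Lemma~\ref{lem:rel} therefore show that $S_n=(\sum_{k\le n}r^{-2k}\|Y_k\|^2)^{1/2}$ satisfies
\[
S_n\le C\|Y_0\|+\alpha GS_n+GB\Big(\sum_{k\le n}r^{-2k}\Big)^{1/2}.
\]
Absorb $\alpha GS_n$ and use $\|Y_n\|\le r^nS_n$. This gives \eqref{eq:rate}.

\emph{Lower bound.} Let $\lmin$ be multiple and suppose \eqref{eq:rate} holds. Lemma~\ref{lem:amp} with $\nu=\rho^*$ and $\delta\to\infty$ gives $|p_k(z)|\le Cr^k$ on $\Gamma$. For a single atom, \eqref{eq:force} gives $F_{\delta_x}(x)=\Lambda^{-1}x/2$. Sending $x$ to infinity in the eigenspace of $\lmax$ gives the same bound at $z_0=1/(2\lmax)$. By \eqref{eq:poly},
\[
\sum_kp_k(z)u^k=\frac{1-bu}{\Delta_z(u)} .
\]
For $z\ne0$ the numerator and denominator have no common zero, so
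\begin{equation}\label{eq:root}
\limsup_{k\to\infty}|p_k(z)|^{1/k}=r(z).
\end{equation}
Thus $r_*\ge\bar r:=\max\{r_\Gamma,r(z_0)\}$. Since $\Gamma$ contains non-real points, $r_\Gamma>\sqrt b$.

\emph{The bounds agree.} Each point of $\Omega$ has the form $tz$ with $z\in\Gamma$ and $0<t\le1$. Since $0\in E_1$, convexity shows that $r_\Gamma<1$ implies $r_\Omega<1$, and that $r_\Gamma\ge1$ implies $r_\Omega=r_\Gamma$. This settles the case $r_\Omega\ge1$.

Now let $\kappa\ge4$, and scale so that $\lmax=1$. Write $E_{\bar r}=\{x+iy:y^2\le f(x)\}$, where $f$ is a concave quadratic. This ellipse contains $1/2$ and the endpoint $\kappa(3+i\sqrt3)/4$ of $\Gamma$. For $1/2\le x\le3/2$, concavity gives
\[
f(x)\ge\frac{3\kappa^2}{12\kappa-8}\Big(x-\frac12\Big)\ge\Big(x-\frac12\Big)\Big(\frac32-x\Big).
\]
Hence $D_{\lmax}\subset E_{\bar r}$. Each point of $\Omega$ lies on a radial segment between a point of $D_{\lmax}$ and a point of $\Gamma$. Therefore $r_\Omega\le\bar r$. \qed

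\subsection{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}\leavevmode

\emph{The threshold.} The curve $\partial E_1$ is given by $\eta^2z=(1+b)(1-\cos t)-i(1-b)\sin t$. Put $y=1-\cos t\in[0,2]$ and $s=\eta^2/\lambda$, so that $(1-b)^2=sa^2\lambda$. On this curve,
\begin{equation}\label{eq:square}
|\eta^2z-s|^2-\frac{s^2}4=\Big(2\sqrt b\,y-\frac{\sqrt3}2s\Big)^2+2sy\big(a^2\lambda-\Theta(b)\big).
\end{equation}
If $a^2\lmin>\Theta(b)$, this is positive for all $\lambda\ge\lmin$. The connected set $\bigcup_{\lambda\ge\lmin}D_\lambda$ then misses $\partial E_1$ and contains small positive numbers. It lies in the interior of $E_1$, so $r_\Omega<1$. This proves (a).

Let $a^2\lmin<\Theta(b)$ and $b\ge1/9$, and take $\lambda=\lmin$. If $s>4(1+b)/3$, then $3/(2\lmin)\notin E_1$. Otherwise $y=\sqrt3s/(4\sqrt b)\le(1+b)/\sqrt{3b}\le2$ is an allowed value, and it makes \eqref{eq:square} negative. Then $\partial E_1$ meets the interior of $D_{\lmin}$. In both cases $r_\Omega>1$, and so $r_*=r_\Omega=r_\Gamma>1$.

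\emph{Growth at non-real gains.} Let $b_k$ be either schedule in (b). For the Nesterov schedule, define $r(z)$ using the limit $b=1$. We claim that
\begin{equation}\label{eq:ratio}
p_k(z)\ne0\ \text{ for all }k,\qquad |p_{k+1}(z)/p_k(z)|\to r(z)>\sqrt b\qquad(z\notin\R).
\end{equation}
By symmetry, assume $\im z<0$. The ratios $t_k=p_{k+1}/p_k$ satisfy $t_k=1+b_k-\eta^2z-b_k/t_{k-1}$ with $t_{-1}=1$. By induction, $\im t_k\ge\eta^2|\im z|$. A root $\zeta$ of \eqref{eq:char} satisfies $(1-b/|\zeta|^2)\im\zeta>0$. The roots thus have moduli on either side of $\sqrt b$, and only the larger root lies in the upper half-plane.

We use Poincar\'e's theorem \cite[Ch.~8]{Elaydi}. If the coefficients of a linear recurrence converge, and the limiting characteristic roots have distinct moduli, then the consecutive ratios of any solution without zeros converge to one of these roots. Here the limit must be the larger root, which proves \eqref{eq:ratio}. In particular, $r_\Gamma>1$ for the Nesterov schedule.

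\emph{Part (b).} For rational $r\in(1,r_\Gamma)$ and $n\in\mathbb N$, consider the set of $\rho_0$ such that $\gW_2(\rho_k,\rho^*)>nr^k$ for some $k$. It is open by Lemma~\ref{lem:lsc}. By \eqref{eq:root} or \eqref{eq:ratio}, $\sup_kr^{-k}|p_k(z)|=\infty$ for some $z\in\Gamma$, so the set is dense by Lemma~\ref{lem:amp}. Since $\gP_2(\R^d)$ is complete, the intersection over $r$ and $n$ is a dense $G_\delta$ set. On it, the upper limit is at least $r_\Gamma$. For constant damping, \eqref{eq:rate} gives the reverse inequality.

\emph{Part (c).} Put $g=\eta^2/(2T)$. For a distribution supported in the eigenspace of $\lambda$, equations \eqref{eq:arwp} and \eqref{eq:force} read
\begin{equation}\label{eq:plane}
x(k+1)=(1+b_k-g\tau)\,x(k)-b_kx(k-1)+g\big(x(k)-m_{\rho_k}(x(k))\big).
\end{equation}
Zero initial momentum means $x(-1)=x(0)$.

Take $\lambda=\lmin$. By Lemma~\ref{lem:arc} and openness, there is a non-real spiral gain $z$ with $r(z)>1$. By \eqref{eq:ratio}, $|p_k(z)|\ge c_0r^k$ for some $c_0>0$ and $r>1$. We seek atoms with weights proportional to $w_j$ and positions
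\[
x_j(k)=Rq^jp_k(z)+e_{j,k},\qquad e_{j,-1}=e_{j,0}.
\]
Let $H_{j,k}=m_{\rho_k}(x_j(k))-x_{j+1}(k)$. Then \eqref{eq:plane} is equivalent to
\begin{equation}\label{eq:fixed}
e_{j,k}=\frac{e_{j,k+1}+b_ke_{j,k-1}+ge_{j+1,k}+gH_{j,k}}{1+b_k+g(1-\tau)},\qquad j,k\ge0 .
\end{equation}
Let $\epsilon=(1-\tau)/2>0$. The set of complex arrays with $|e_{j,k}|\le\epsilon^j$ is convex, and compact in the product topology. For large $R$, Lemma~\ref{lem:select} gives $|H_{j,k}|\le\epsilon^{j+1}$ on this set. The right side of \eqref{eq:fixed} therefore maps the set into itself. It is continuous, because the series defining each $m_{\rho_k}(x_j(k))$ converge uniformly on the set.

By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. We obtain a solution that starts from rest, with $|x_j(k)|\ge Rc_0r^k-1$. Finally, $|x_j(0)|\le2RQ^j$ and $w_j=\exp(-Q^{2j})$, so $\int e^{c|x|^2}d\rho_0<\infty$ for $c<1/(4R^2)$. \qed

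\section{Proofs for Finitely Many Particles}
The \emph{nearest-point dynamics} is \eqref{eq:plane} with $m_{\rho_k}(x)$ replaced by the particle nearest to $(1+\tau)x$. We call a particle \emph{pushed} if it selects another particle. Once the selections are fixed, this is a linear recursion for the vector $\mathbf x(k)$ of positions. The true iteration is then
\begin{equation}\label{eq:linear}
\mathbf x(k+1)=A_k\mathbf x(k)-b\,\mathbf x(k-1)-gH(k),
\end{equation}
where $H_j(k)$ is the difference between $m_{\rho_k}(x_j(k))$ and the selected particle. Suppose that the positions are $O(L)$, and that each selected particle is nearer than every other by a fixed multiple of $L$. Then \eqref{eq:force} gives, for some $\gamma>0$ and all large $L$,
\begin{equation}\label{eq:leak}
|H(k)|_\infty\le e^{-\gamma L^2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:four}}\label{app:four}
Here $g=1.55$ and $1+b-g\tau=0.315$. Consider the nearest-point dynamics for positions $(x_k,-x_k,y_k,-y_k)$. The particle $x_k$ is pushed if $1<|y_k/x_k|<1+2T\approx2.935$, and it selects itself if this ratio is outside $[1,1+2T]$. Thus
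\[
x_{k+1}=0.315\,x_k-0.815\,x_{k-1}+
\begin{cases}1.55\,(x_k-|y_k|\operatorname{sgn}x_k)&\text{if $x_k$ is pushed,}\\0&\text{otherwise,}\end{cases}
\]
and likewise with $x$ and $y$ exchanged. Starting from rest at $x_0=1$, $y_0=1.91$, the rounded values are as follows.
\begin{center}
\begin{tabular}{rrrc@{\qquad}rrrc}
\toprule
$k$&$x_k$&$y_k$&pushed&$k$&$x_k$&$y_k$&pushed\\
\midrule
0&$1.0000$&$1.9100$&$x$&7&$0.0028$&$0.4738$&none\\
1&$-1.9105$&$-0.9550$&$y$&8&$0.9032$&$0.1797$&none\\
2&$-1.4168$&$-0.3765$&none&9&$0.2823$&$-0.3296$&$x$\\
3&$1.1108$&$0.6597$&$y$&10&$-0.7205$&$-0.2503$&$y$\\
4&$1.5046$&$-0.1845$&none&11&$-0.4570$&$0.9187$&$x$\\
5&$-0.4313$&$-0.5958$&$x$&12&$1.1589$&$0.4933$&$y$\\
6&$-1.1072$&$-0.0373$&none&13&$0.7375$&$-1.6249$&$x$\\
\bottomrule
\end{tabular}
\end{center}
All positions are nonzero and all selections are strict.

\emph{The pattern persists.} From $k=9$ on, the particle of smaller modulus is pushed, changes sign, and becomes the larger one. The other particle keeps its sign. While this continues, the smaller and larger moduli $u_k,v_k$ satisfy
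\begin{equation}\label{eq:cone}
\begin{pmatrix}u_{k+1}\\v_{k+1}\end{pmatrix}=J\begin{pmatrix}u_k\\v_k\end{pmatrix}+b\begin{pmatrix}u_{k-1}\\v_{k-1}\end{pmatrix},\qquad
J=\begin{pmatrix}0&0.315\\-1.865&1.55\end{pmatrix}.
\end{equation}
The matrix $J$ acts on the ratio $t=v/u$ by the increasing map $t\mapsto(1.55-1.865/t)/0.315$. This map sends $[2.15,2.9]$ into $[2.16,2.88]$. Hence $J$ preserves the convex cone $\{u>0,\ 2.15\le v/u\le2.9\}$. The vectors at $k=12$ and $k=13$ lie in this cone, and $2.9<1+2T$. By induction, the pattern and the cone condition hold for all $k\ge12$.

\emph{Growth.} The eigenvectors of $J$ are $(1,q_\pm)$, with eigenvalues $0.315\,q_\pm$, where $q_+\approx2.824$ and $q_-\approx2.096$. The largest characteristic root of \eqref{eq:cone} in modulus is the positive solution $\mu\approx1.4513$ of $\mu^2=0.315\,q_+\mu+b$, and it is simple. The quantity $v_k-q_-u_k$ is positive at $k=12,13$, and obeys the scalar recursion with coefficients $0.315\,q_+$ and $b$. It therefore grows like $\mu^k$. Consequently, all moduli and all selection margins of this orbit $\bar{\mathbf x}(k)$ are comparable to $\mu^k$, for $k\ge0$.

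\emph{Perturbations.} Keep these selections, and consider any solution of \eqref{eq:linear} with $H=0$, for $k\ge12$. The half-differences of the two pairs obey \eqref{eq:cone}, up to signs and order. Let $s_k,s_k'$ be their half-sums. Whichever pair is pushed, $\delta_k=s_k-s_k'$ satisfies $\delta_{k+1}=1.865\,\delta_k-b\,\delta_{k-1}$, whose characteristic roots lie in $(0,1.17)$. Each half-sum obeys the unpushed recursion, whose roots have modulus $\sqrt b$, with forcing at most $g|\delta_k|$. Hence the propagator from time $l$ to time $k$ has norm at most $C\mu^{k-l}$. After enlarging $C$, this holds for all $0\le l\le k$.

For a true orbit started from rest, $e(k)=\mathbf x(k)-R\bar{\mathbf x}(k)$ therefore satisfies
\[
|e(k)|_\infty\le C\mu^k\Big(|e(0)|_\infty+\sum_{l<k}\mu^{-l}|H(l)|_\infty\Big).
\]
For a small fixed $\epsilon_1$ and large $R$, the bound $|e(l)|_\infty\le\epsilon_1R\mu^l$ implies $|H(l)|_\infty\le1$ by \eqref{eq:leak}. If $|e(0)|_\infty\le\epsilon_1R/(2C)$ and $R$ is large, induction gives $|e(k)|_\infty\le\epsilon_1R\mu^k$ for all $k$. The claim follows. \qed

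\subsection{Proof of Proposition~\ref{prop:ring}}\label{app:ring}
We work in an eigenplane of $\lambda$. The constant $c=g/8$ is fixed, and $h^2=g\tau=\eta^2/(2\lambda)$ tends to zero. The assumption on $a$ reads
\begin{equation}\label{eq:damp}
0\le1-b\le\frac{c\,h^2}{2(1+3c)} .
\end{equation}
All estimates below are uniform in such $b$. Define $\theta>0$ by $2\cos\theta=(1+b-h^2)/\sqrt b$, so that $\theta\sim h$. Introduce the numbers
\[
\begin{array}{c|cccc}
n&0&1&2&3\\\hline
U_n&-1&-(1+6c)&1+2c&1+4c\\
W_n&1&1+6c&1+4c&1+2c
\end{array}
\]
We have $W_n^2>|U_n|$ for $n=1,2,3$. Fix $\sigma\in(1,2)$ so close to $1$ that
\begin{equation}\label{eq:sigma}
W_n^2>\sigma|U_n|\quad(n=1,2,3),\qquad(\sigma-1)(2+6c)<2 .
\end{equation}
Let $N$ be a multiple of $4$ nearest to $4\pi\sigma h^{-3}$, and put $\phi=2\pi/N\sim\theta^3/(2\sigma)$. For small $h$ we have $N\le8\pi h^{-3}$.

\emph{A rotating solution.} We seek positions
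\[
\bar x_j(k)=(\sqrt b\,\mu)^ke^{ij\phi}\xi_{j+k},\qquad j\in\mathbb Z/N\mathbb Z,
\]
where $\xi_n$ has period $4$ and $\xi_0=1$. Particle $j$ is to select $j-1$ when $4\mid j+k$, and itself otherwise. For $y_n=\mu^n\xi_n$, the equations of motion are $y_{n+1}+y_{n-1}=2y_n\cos\theta$ for $n=1,2,3$, together with
\begin{equation}\label{eq:kick}
y_1+\mu^{-4}y_3-2\cos\theta=\frac g{\sqrt b}(1-q),\qquad q:=e^{-i\phi}\xi_3 .
\end{equation}
The first three are solved by $y_n=(\sin(4-n)\theta+\mu^4\sin n\theta)/\sin4\theta$ for $0\le n\le4$.

Write $\mu=e^{i\theta+\chi}$ with $\chi=O(\theta^2)$, and put $\psi=i\theta\chi+\chi^2/2$. Then $\xi_n=e^{-n\chi}(1+(e^{4\chi}-1)v_n)$, where
\[
4v_n=4e^{i(4-n)\theta}\frac{\sin n\theta}{\sin4\theta}=n+n(4-n)\Big(i\theta+\frac23(n-2)\theta^2\Big)+O(\theta^3).
\]
Expanding the logarithm gives
\begin{equation}\label{eq:xi}
\log\xi_n=n(4-n)\Big(\psi+\frac23(n-2)\theta^2\chi\Big)+O(\theta^5).
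\end{equation}
The left side of \eqref{eq:kick} equals $(\mu^4+\mu^{-4}-2\cos4\theta)\sin\theta/\sin4\theta=8\psi+O(\theta^5)$. Thus \eqref{eq:kick} and the definition of $q$ take the form
\begin{equation}\label{eq:q}
\psi=-c\log q+O(\theta^5),\qquad \log q=-i\phi+3\psi+2\theta^2\chi+O(\theta^5).
\end{equation}
After division by $8i\theta^3$, equation \eqref{eq:kick} is holomorphic in $\tilde\chi=\chi/\theta^2$. It converges locally uniformly to $(1+3c)\tilde\chi=c/(2\sigma)$. By Rouch\'e's theorem, it has an exact solution with
\[
\chi=\Big(\frac c{2\sigma(1+3c)}+o(1)\Big)\theta^2 .
\]
Since $\sigma<2$, condition \eqref{eq:damp} gives $r:=\sqrt b\,|\mu|>1$ for small $h$.

\emph{The selections are correct.} Write $\log q=\varrho-i\alpha$. By \eqref{eq:q} and $\tau\sim\theta^2/(8c)$,
\[
\alpha\sim\frac{\theta^3}{2\sigma(1+3c)},\qquad \varrho\sim\frac{c\,\theta^4}{\sigma(1+3c)^2},\qquad 2\tau\varrho\sim\sigma\alpha^2 .
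\]
For $j+k\equiv n\pmod4$, equations \eqref{eq:xi} and \eqref{eq:q} give
\[
\log\frac{\bar x_j(k)}{\bar x_{j-1}(k)}=(U_n+o(1))\varrho+i(W_n+o(1))\alpha .
\]
A particle $x$ prefers $xe^{u+iw}$ to itself exactly when the quantity
\begin{equation}\label{eq:prefer}
|e^{u+iw}-1-\tau|^2-\tau^2=(e^u-1)(e^u-1-2\tau)+4(1+\tau)e^u\sin^2\frac w2
\end{equation}
is negative. For any two particles, $u=(U+o(1))\varrho$ with $|U|\le2+6c$. The first term is then $O(\alpha^2)$, so \eqref{eq:prefer} is positive for particles more than a fixed number of places apart. For the remaining pairs, $w=(W+o(1))\alpha$, where $\pm(U,W)$ is a sum of consecutive columns of the table. For these, \eqref{eq:prefer} equals
\[
(W^2-\sigma U+o(1))\,\alpha^2 .
\]
For particles at least two places apart, $W^2\ge2+\sum W_n^2\ge2+|U|>\sigma|U|$ by \eqref{eq:sigma}. For neighbors, \eqref{eq:sigma} shows that $W^2-\sigma U$ is positive except when $(U,W)=(1,-1)$, where it equals $1-\sigma<0$. This exception is particle $j$ selecting $j-1$ when $4\mid j+k$. All selections are therefore strict and as prescribed.

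\emph{Passing to the softmax.} Fix such an $h$. The configurations $\bar{\mathbf x}(k)$ agree up to rotation, relabeling and the scale factor $r^k$. Put $\mathbf x(k)=R\bar{\mathbf x}(k)+e(k)$ for $k\ge-1$. Then \eqref{eq:linear} is equivalent to
\[
e(k-1)=b^{-1}\big(A_ke(k)-e(k+1)-gH(k)\big),\qquad k\ge0 .
\]
Let $A=\max_k\|A_k\|_{\infty\to\infty}$ and $\epsilon=b/(A+1+g)$. Consider the set of sequences with $|e(k)|_\infty\le\epsilon^{k+1}$. For large $R$, \eqref{eq:leak} gives $|H(k)|_\infty\le\exp(-\gamma R^2r^{2k})\le\epsilon^{k+1}$ on this set. The right side then defines a continuous self-map of the set, which has a fixed point by the Schauder--Tychonoff theorem. With initial momenta $(\mathbf x(0)-\mathbf x(-1))/\eta$, this is an orbit of ARWP in which the modulus of every particle grows like $r^k$. \qed

\end{document}
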